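# The accuracy needed for removing design points under E-optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately an E-optimal design problem must be solved before the points far from its support can be removed. After a random change of parametrization of size $\sigma$, a relative gap of order $\sigma\tau$ suffices to remove all points whose slack in the equivalence theorem is at least $\tau$. The constant does not depend on the number of design points, and the order is exact. In regular models on grids, a pilot problem on a twice coarser grid leaves only a bounded number of points. Without the perturbation, doubly exponential accuracy can be necessary, and safely removing even one point is as hard as general semidefinite feasibility. This complements the work of Harman and Rosa (2019), who introduced the removal of design points for E-optimality.

## 1 Introduction

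Let $\mathfrak X$ be a design space of $n$ points, and let the nonnegative definite $m\times m$ matrix $H(x)$ be the information from one trial at $x$. In linear regression, $H(x)=f(x)f^\top(x)$. A design $\xi$ is a probability measure on $\mathfrak X$, with information matrix $M(\xi)=\sum_x\xi(x)H(x)$. It is E-optimal if it maximizes the smallest eigenvalue $\lambda_1(M(\xi))$; see Pukelsheim (1993). We assume that the maximum $\lambda^*$ is positive, and we call $x$ a *support point* if some E-optimal design gives it positive weight. The symmetric matrices form a Euclidean space of dimension $\nu=m(m+1)/2$, with $\langle A,B\rangle=\operatorname{tr}(AB)$ and norm $\|\cdot\|$.

An approximate solution can prove that some points are not needed. For D-optimality, if the variance function of a design has maximum $m+\varepsilon$, the inequality of Harman and Pronzato (2007) removes all points with variance below $(1-\sqrt\varepsilon)m$. Rules for other differentiable criteria were given by Pronzato (2013), Pronzato and Sagnol (2021) and Sagnol and Pronzato (2023). The margin in the last of these is again the square root of the gap.

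Harman and Rosa (2019) treated E-optimality. Given a nonsingular $M=M(\xi)$ and a bound $h\ge\lambda^*$, they remove $x$ if
$$\langle H(x),K_y^{-1}\rangle<1\quad\text{for some }y\ge0\text{ with }K_y:=yM+(\lambda_1(M)-hy)I\succ0. \tag{1}$$
They note that this rule is weaker than its counterparts for differentiable criteria, and their experiments suggest computing $\xi$ on a coarser grid. Hendrych et al. (2026) give exclusion conditions for the integer version of the problem. We know of no result that says how accurate the pilot solution must be for anything to be removed, or how many points will remain.

We answer these questions with three results.

- After a small random reparametrization, the necessary margin is *linear* in the gap, uniformly in $n$ and without any nondegeneracy assumption (Theorem 1).
- A coarse-grid pilot generically leaves $O(1)$ points in regular models, including models in which (1) leaves a fixed proportion of all points (Theorem 2).
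- For a prescribed parametrization, no polynomial-time rule can guarantee any removal, even when nearly all points have the largest possible slack, unless semidefinite feasibility is in P (Theorem 3).

Our test maximizes a constraint over a region containing the dual solutions. This is a standard principle (Ye, 1990; El Ghaoui et al., 2012), and our contribution is its analysis. Theorem 1 is a smoothed analysis in the spirit of Spielman and Teng (2003) for linear programs, Beier and Vöcking (2006) for discrete problems, and Tang and Lim (2026) for semidefinite feasibility. Bounding an average Jacobian through integration by parts is also used by Abernethy et al. (2014). Closest to Theorem 2 is the analysis of adaptive grids for total variation minimization by Flinth et al. (2023).

## 2 Sufficient accuracy for removal

In this section, $\mathfrak X$ may also be a compact set, with $H$ continuous. For $C\succ0$, the E-criterion for the parameter $C^{1/2}\theta$ is $\lambda_1(C^{-1/2}MC^{-1/2})$. Let $S\subseteq\mathfrak X$ be a closed set that supports a nonsingular design, and let $\lambda_C(S)$ be the optimal value on $S$. The duality theorem (Pukelsheim, 1993, Chapter 7) states that
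$$\frac1{\lambda_C(S)}=\max_{N\in\mathcal N(S)}\langle C,N\rangle,\qquad \mathcal N(S)=\{N\succeq0:\langle H(z),N\rangle\le1\text{ for all }z\in S\}.$$
Let $N_C$ be a maximizer for $S=\mathfrak X$. It is a subgradient of the convex function $C\mapsto1/\lambda_C(\mathfrak X)$, so it is unique for almost every $C$. By the equivalence theorem, the *slack*
$$s_C(x)=1-\langle H(x),N_C\rangle\in[0,1]$$
vanishes at all support points.

If $h\ge\lambda_C(\mathfrak X)$, then $N_C$ belongs to
$$\mathcal K=\{N\in\mathcal N(S):\langle C,N\rangle\ge1/h\}.$$
We may therefore remove $x$ whenever
$$\max_{N\in\mathcal K}\langle H(x),N\rangle<1. \tag{2}$$
The quality of the pilot problem is measured by the observable *gap* $h/\lambda_C(S)-1$.

For comparisons with (1), we isolate the argument of Harman and Rosa.

**Lemma 1.** *Rule (1) retains $x$ if there is $E\succeq0$ with $\operatorname{tr}E=1$, $\langle M,E\rangle\le h$ and $\langle H(x),E\rangle\ge\lambda_1(M)$.*

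*Proof.* We have $\langle K_y,E\rangle\le\lambda_1(M)$ and $H(x)\preceq\langle H(x),K_y^{-1}\rangle K_y$. Hence $\lambda_1(M)\le\langle H(x),E\rangle\le\langle H(x),K_y^{-1}\rangle\lambda_1(M)$. ∎

Taking $E=N/\operatorname{tr}N$ shows that, for $C=I$, rule (2) removes every point that (1) removes with the same $h$ and any design on $S$.

Every convex body in dimension $\nu$ has a $\nu$-self-concordant barrier (Lee and Yue, 2021). Together with Theorems 4.1.3, 4.1.5, 4.1.7 and 4.2.4 of Nesterov (2004), this gives the following.

**Lemma 2.** *On the interior of any convex body $Q$ of dimension $\nu$ there is a $C^3$ function $F$, with positive definite Hessian and tending to infinity at the boundary, with the following properties. For $N\in\operatorname{int}Q$, put $|\Delta|_N^2=\langle\nabla^2F(N)\Delta,\Delta\rangle$. Then*

- *(a) $N+\Delta\in Q$ if $|\Delta|_N\le1$;*
- *(b) $\langle\nabla F(N),N'-N\rangle\le\nu$ for all $N'\in Q$;*
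- *(c) $\langle\nabla F(N+\Delta)-\nabla F(N),\Delta\rangle\ge1/2$ if $|\Delta|_N=1$ and $N+\Delta\in\operatorname{int}Q$.*

*Moreover, $\nabla F$ is a diffeomorphism of $\operatorname{int}Q$ onto the whole space.*

We can now state the main result.

**Theorem 1.** *Fix $S$, $\varepsilon>0$, $\tau\in(0,1]$ and $\sigma\in(0,1/2]$, and put $\kappa=\max_x\|H(x)\|/\lambda^*$. Let $C$ be uniformly distributed in the ball $\|C-I\|\le\sigma$. With probability at least*
$$1-48\,\nu^2(2\nu+3)^2\,\kappa\,\frac{\varepsilon}{\sigma\tau},$$
*the following holds: if $\lambda_C(\mathfrak X)\le h\le(1+\varepsilon)\lambda_C(S)$, then rule (2) removes every $x\in\mathfrak X$ with $s_C(x)\ge\tau$.*

*Proof.* Put $\Lambda=\max_x\|H(x)\|$, $\gamma=3\varepsilon/(2\lambda^*)$ and $R=2\nu+3$. Consider the convex body
$$Q_0=\{N\in\mathcal N(S):\langle H(x),N\rangle\le1+\tau/2\text{ for all }x\in\mathfrak X\},$$
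and let $Q_1$ be its closed $\tau/(2\Lambda)$-neighbourhood. Neither body depends on $C$. The affine functions
$$u_x(N)=1+\tau-\langle H(x),N\rangle$$
are nonnegative on $Q_1$. Let $F_0,F_1$ be the barriers of $Q_0,Q_1$ from Lemma 2. Define $\hat N=\hat N(C)$ by $\nabla F_0(\hat N)=C/\gamma$, and let $|\cdot|_0$ and $|\cdot|_1$ be the local norms of the two barriers at $\hat N$.

We first compare these norms. Consider the vector field $V(C)=\nabla F_1(\hat N(C))$. Since $Q_1$ contains the ball of radius $\tau/(2\Lambda)$ around $\hat N$, property (b) gives $\|V\|\le2\nu\Lambda/\tau$. By the chain rule,
$$\gamma\operatorname{div}V=T,\qquad T:=\operatorname{tr}\big(\nabla^2F_1(\hat N)\,[\nabla^2F_0(\hat N)]^{-1}\big)>0.$$
Also $|\Delta|_1^2\le T|\Delta|_0^2$ for every $\Delta$. The ratio of surface to volume of our ball is $\nu/\sigma$, so the divergence theorem yields
$$\mathbb E\,T\le\gamma\cdot\frac\nu\sigma\cdot\frac{2\nu\Lambda}\tau=\frac{3\nu^2\kappa\varepsilon}{\sigma\tau}.$$
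By Markov's inequality, $T\le1/(16R^2)$ with the probability stated in the theorem. Fix such a $C$ and an admissible $h$.

Next, let $N\in\mathcal K\cap Q_0$. Since $C\preceq\frac32I$, we have $h\ge\lambda_C(\mathfrak X)\ge\frac23\lambda^*$. As $\hat N\in\mathcal N(S)$,
$$\langle C,N-\hat N\rangle\ge\frac1h-\frac1{\lambda_C(S)}\ge-\frac\varepsilon h\ge-\gamma .$$
Thus $\langle\nabla F_0(\hat N),N-\hat N\rangle\ge-1$. We claim that $\rho:=|N-\hat N|_0$ is at most $R$. If $\rho>1$, put $\Delta=(N-\hat N)/\rho$. Then $\hat N+\Delta\in\operatorname{int}Q_0$, and (b) and (c) give
$$\nu\ge(\rho-1)\langle\nabla F_0(\hat N+\Delta),\Delta\rangle\ge(\rho-1)\Big(\frac12-\frac1\rho\Big)\ge\frac{\rho-3}2,$$
which proves the claim.

It follows that $|N-\hat N|_1\le R\sqrt T\le1/4$. By (a), both points $\hat N\pm4(N-\hat N)$ lie in $Q_1$, where $u_x\ge0$. Therefore
$$|u_x(N)-u_x(\hat N)|\le\tfrac14u_x(\hat N)\quad\text{for all }x\in\mathfrak X.$$
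This applies also to $N_C\in\mathcal K\cap Q_0$. Comparing $N$ with $N_C$, we obtain
$$u_x(N)\ge\tfrac35u_x(N_C)=\tfrac35\big(\tau+s_C(x)\big)\quad\text{for all }x\in\mathfrak X,\ N\in\mathcal K\cap Q_0. \tag{3}$$

It remains to drop the restriction to $Q_0$. By (3), the continuous function $N\mapsto\max_x\langle H(x),N\rangle$ takes no value in $(1+2\tau/5,\,1+\tau/2]$ on $\mathcal K$. It is at most $1$ at $N_C$, and $\mathcal K$ is connected. Hence $\mathcal K\subseteq Q_0$. If $s_C(x)\ge\tau$, then (3) gives $\langle H(x),N\rangle\le1-\tau/5$ on all of $\mathcal K$, so $x$ is removed. ∎

The set $S$ can be a coarser grid, or a random subset drawn independently of $C$. A design that is optimal for $C$ has E-efficiency at least $(1-\sigma)/(1+\sigma)$ in the original problem. Example 1 shows that the order $\varepsilon/(\sigma\tau)$ is exact. The dependence on $m$ has not been optimized, and the constant is too large for numerical use.

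Rule (2) costs one semidefinite program per point, but a cheaper test has the same order of accuracy. By John's theorem, there is an ellipsoid $\mathcal E=\{N_0+\sum_jt_jD_j:\sum_jt_j^2\le1\}$ with $N_0\in\mathcal K$ and $\mathcal K\subseteq\mathcal E\subseteq N_0+\nu(\mathcal K-N_0)$. Once it is found, we can remove $x$ if
$$\langle H(x),N_0\rangle+\Big(\sum_j\langle H(x),D_j\rangle^2\Big)^{1/2}<1,$$
which takes $O(m^4)$ operations. In the proof above, $|N-\hat N|_1\le(2\nu-1)R\sqrt T$ on $\mathcal E$. So Theorem 1 holds for this test with the failure probability multiplied by $(2\nu-1)^2$.

We now count the points left by a coarse grid. Let $\mathfrak X=[0,1]^d$, let $H$ be twice continuously differentiable, and put $G_k=\{0,1/k,\dots,1\}^d$. The functions $x\mapsto\langle H(x),N\rangle$ form a finite-dimensional space, so their second derivatives are bounded by a constant times their supremum norm. The error bound for multilinear interpolation therefore gives a constant $a$ such that, for large $k$,
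$$\mathcal N(G_k)\subseteq(1+\varepsilon_k)\mathcal N(\mathfrak X),\qquad\varepsilon_k=a/k^2. \tag{4}$$
Thus $h_k=(1+\varepsilon_k)\lambda_C(G_k)\ge\lambda_C(\mathfrak X)$, and rule (2) with $S=G_k$ and $h=h_k$ is valid on every refinement of $G_k$. In the next theorem, $N_C$ and $s_C$ refer to the whole cube.

**Theorem 2.** *For almost every $C\succ0$, the following statements hold as $k\to\infty$.*

- *(i) Suppose that $s_C$ has a finite zero set $Z$ and $s_C(x)\ge b\operatorname{dist}(x,Z)^2$ for some $b>0$. Then rule (2), with $S=G_k$ and $h=h_k$, retains a bounded number of points of $G_{2k}$.*
- *(ii) Suppose that $\operatorname{rank}N_C\ge2$. Then rule (1), applied to the parameter $C^{1/2}\theta$ with any single design, retains at least a fixed positive proportion of $G_{2k}$.*

*Proof.* By Alexandrov's theorem, the convex function $\phi(C)=1/\lambda_C(\mathfrak X)$ has a second-order expansion at almost every $C$. At such a point, $N_C$ is unique and
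$$\phi(C+\Delta)\le\phi(C)+\langle\Delta,N_C\rangle+O(\|\Delta\|^2).$$

(i) Let $N\in\mathcal K$ and $N'=N/(1+\varepsilon_k)$. Then $N'\in\mathcal N(\mathfrak X)$ by (4), and $\langle C,N'\rangle\ge\phi(C)/(1+\varepsilon_k)^2$. From $\langle C+\Delta,N'\rangle\le\phi(C+\Delta)$ we get
$$\langle\Delta,N'-N_C\rangle\le O(k^{-2}+\|\Delta\|^2).$$
Maximizing over $\|\Delta\|=1/k$ gives $\|N-N_C\|=O(1/k)$, uniformly on $\mathcal K$.

If $x$ is retained, choose $N\in\mathcal K$ with $\langle H(x),N\rangle\ge1$, and let $z$ be the point of $Z$ nearest to $x$. Then
$$b|x-z|^2\le s_C(x)\le\langle H(z),N-N_C\rangle+\langle H(x)-H(z),N-N_C\rangle\le\varepsilon_k+O(|x-z|/k).$$
Hence $|x-z|=O(1/k)$, and only boundedly many points of $G_{2k}$ are this close to $Z$.

(ii) After reparametrizing, we may take $C=I$. For a unit vector $u$, the matrix $uu^\top/\lambda^*$ cannot belong to $\mathcal N(\mathfrak X)$, since it would be a maximizer of rank one. So $\max_xu^\top H(x)u>\lambda^*$ for every $u$. By compactness and uniform continuity, $u^\top H(x)u\ge\lambda^*$ on a subcube whose side does not depend on $u$. Take for $u$ an eigenvector belonging to $\lambda_1(M)$. By Lemma 1 with $E=uu^\top$, all grid points in that subcube are retained. ∎

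## 3 Removal without perturbation

The *semidefinite feasibility problem* asks whether $A_0+\sum_iy_iA_i\succeq0$ has a real solution, for given rational symmetric matrices $A_i$. It is not known to be in P, or even in NP (Ramana, 1997; Tang and Lim, 2026). We use two known facts.

First, a feasible system of linear equations and linear matrix inequalities, with integer data of total bit length $w$, has a solution with coordinates bounded in absolute value by $2^{2^{\pi(w)}}$. Here $\pi$ is a fixed polynomial (Porkolab and Khachiyan, 1997).

Second, if $L$ is an affine function with symmetric matrix values and $\mu=\sup_z\lambda_1(L(z))$ is finite, then semidefinite duality gives $Y$ with
$$Y\succeq0,\qquad\operatorname{tr}Y=1,\qquad\langle Y,L(z)\rangle=\mu\quad\text{for all }z. \tag{5}$$

The next lemma is a bounded version of the known reduction to strict feasibility; see Meiburg (2026). The use of a squaring chain together with its dual follows Tarasov and Vyalyi (2008).

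**Lemma 3.** *From an instance of semidefinite feasibility one can construct, in polynomial time, an affine symmetric matrix function $L(z)$, $z\in\mathbb R^D$, with integer coefficients in $[-4,4]$. The value $\mu=\max_z\lambda_1(L(z))$ is attained in $[-3,3]^D$. It is positive if the instance is feasible, and negative otherwise.*

*Proof.* Clear denominators and expand the coefficients in binary. Introduce variables for $2^j$ and $2^jy_i$, linked by doubling equations, and write each equation as two diagonal entries. We may then assume that all coefficients lie in $\{0,\pm1,\pm2\}$.

Put $\delta_j=2^{-2^j}$. Choose a polynomially bounded $J_0$ such that a feasible instance has a solution with all $|y_i|\le1/\delta_{J_0}$. Let $P$ be block diagonal, with the blocks
$$tA_0+\sum_iy_iA_i,\qquad t-\alpha_{J_0},\qquad2\alpha_0-1,\qquad\begin{pmatrix}1&\alpha_j\\\alpha_j&\alpha_{j+1}\end{pmatrix}\quad(0\le j<J_0),$$
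and $1\pm w$ for each of its variables $w$. If $P\succeq0$, then $t>0$ and $y/t$ solves the instance. Conversely, a bounded solution multiplied by $t=\delta_{J_0}$, together with $\alpha_j=\delta_j$, gives $P\succeq0$.

If the instance is infeasible, the maximum of $\lambda_1(P)$ is attained and negative. By (5), the system $Y\succeq0$, $\langle Y,P\rangle\equiv-1$ is feasible. It has a solution with $\operatorname{tr}Y<1/\delta_J$, where $J$ is a known polynomial in the input length. In this case $\lambda_1(P)<-\delta_J$ everywhere.

Now let $\Gamma_J$ be block diagonal, with $\beta_J=1$ and the blocks
$$\begin{pmatrix}4\beta_{j+1}&\beta_j\\\beta_j&\gamma_j\end{pmatrix}\quad(0\le j<J),\qquad\beta_0-2\sum_{j<J}\gamma_j-2\zeta.$$
If $\Gamma_J\succeq0$, evaluating the $j$th quadratic form at $(\delta_j/2,-1)$ gives $\gamma_j\ge\beta_j\delta_j-\beta_{j+1}\delta_{j+1}$. Summation yields $\zeta\le\delta_J$. On the other hand, $\Gamma_J\succ0$ when $\zeta=\delta_J/2$, $\beta_j=2\delta_j\beta_{j+1}$, and each $\gamma_j$ is slightly larger than $\beta_{j+1}\delta_{j+1}$. All these values lie in $[0,1]$.

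Let $L$ have the blocks $P+\zeta I$, $\Gamma_J$, and $2\pm w$ for every variable $w$. If the instance is feasible, $L$ is positive definite somewhere. Otherwise it is nowhere nonnegative definite. Finally, $\lambda_1(L(0))\ge-1$, while $\lambda_1(L)<-1$ outside $[-3,3]^D$. ∎

**Theorem 3.** *Fix $\eta\in(0,1)$. From an instance of semidefinite feasibility one can construct, in polynomial time, a linear regression model with $n$ distinct regressors in $\{-1,0,1\}^m$, and a set $B$ of at least $n-n^\eta$ design points, with the following properties.*

- *(a) If the instance is feasible, some E-optimal design has a simple smallest eigenvalue, $N_I$ is unique, and all points of $B$ have slack $1$.*
- *(b) If it is infeasible, all $n$ points are support points, and every E-optimal design gives $B$ positive weight.*

*Consequently, the following statements about models with rational regressors are equivalent.*

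1. *Semidefinite feasibility is in P.*
2. *The set of support points can be computed in polynomial time.*
3. *Some polynomial-time algorithm never removes a support point, and removes at least one point whenever $N_I$ is unique and at least $n-n^\eta>0$ points have slack $1$.*

*Proof.* Take $L$ from Lemma 3, of size $\ell\times\ell$, with a maximizer $z^*$. Each regressor will consist of two parts. The second part encodes $L$, and the first supplies a reference eigenvalue.

Let $z^1,\dots,z^{2D}$ be the vectors $\pm4De_i$. Since $\|z^*\|_1\le3D$, we can write $z^*=\sum_jw_j^*z^j$ with strictly positive weights summing to one. Let $c$ be the largest absolute row sum of the matrices $L(z^j)$, and put
$$H_0=2cI,\qquad H_j=cI+L(z^j)\quad(1\le j\le2D).$$
These integer matrices are diagonally dominant, with nonnegative diagonal and trace at most $r_0=2c\ell$. Each is thus a sum of at most $r_0$ matrices $gg^\top$, with $g$ of the form $e_i$ or $e_i\pm e_{i'}$. Hence $H_j=W_jW_j^\top$ with $W_j\in\{-1,0,1\}^{\ell\times r_0}$.

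Let $q\ge\ell$ be an even integer, specified below, and put $r=c(4q+1)$. Take a Sylvester Hadamard matrix of order in $[r_0,2r_0)$ and keep its first $r_0$ columns. Let $\mathcal U$ be the family of $r_0\times r$ matrices obtained from $[\operatorname{diag}(\omega)\ \ 0]$ by all cyclic shifts of columns, where $\omega$ runs through the rows of the truncated matrix.

Every $U\in\mathcal U$ satisfies $UU^\top=I$. For any $r_0\times r_0$ matrix $X$, the average of $U^\top XU$ over $\mathcal U$ is $(\operatorname{tr}X/r)I_r$: the signs cancel the off-diagonal entries, and the shifts equalize the diagonal. Let $b(j,U)\in\{-1,0,1\}^{\ell r}$ list the rows of $W_jU$. Then, for every $\ell\times\ell$ symmetric $Y$ and every $U$,
$$\frac1{|\mathcal U|}\sum_{U'\in\mathcal U}b(j,U')b^\top(j,U')=\frac1rH_j\otimes I_r,\qquad b^\top(j,U)(Y\otimes I_r)b(j,U)=\langle Y,H_j\rangle. \tag{6}$$

For the first part, use $\mathbb R^{q+1}$ with basis $e_0,\dots,e_q$, and put
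$$\lambda_0=\frac1{4q+1}=\frac cr,\qquad v=\sqrt{\lambda_0}\,(1,2,\dots,2)^\top,\qquad\mathcal A_1=\{e_0,e_1-e_0,\dots,e_q-e_0\}.$$
The vector $v$ has unit length, and $(v^\top a)^2=\lambda_0$ for all $a\in\mathcal A_1$. Give $e_0$ weight $(2q+1)\lambda_0$ and each other element of $\mathcal A_1$ weight $2\lambda_0$. The resulting information matrix $M_0$ satisfies $M_0v=\lambda_0v$. Its other eigenvalues are $1+\lambda_0$ and $2\lambda_0$, the latter with multiplicity $q-1$.

Let $\mathcal A_0$ be a set of vectors of the form $(0,g,-g)$ with $g\in\{0,1\}^{q/2}$. They are orthogonal to $v$. The set of regressors is the disjoint union of
$$A=\{(\pm a,b(j,U)):a\in\mathcal A_1,\ 1\le j\le2D,\ U\in\mathcal U\}$$
and
$$B=\{(\pm a,b(0,U)):a\in\mathcal A_0,\ U\in\mathcal U\}.$$
We have $|A|\le n_1:=8(q+1)Dr_0r$. Choose a polynomially bounded $q$ with $2^{q/2}\ge n_1^{\lceil1/\eta\rceil}$, and take $|\mathcal A_0|=n_1^{\lceil1/\eta\rceil}$. Then $|A|\le n^\eta$, and the construction takes polynomial time.

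Consider any design with weight $t$ on $B$. Testing its information matrix against $(v,0)$ gives $\lambda_1\le(1-t)\lambda_0$. Assign to each regressor one of its representations $(j,U)$. The design averages the matrices $H_j$ to $2ctI+(1-t)(cI+L(z))$ for some $z$. Let $u$ be a unit eigenvector for $\lambda_1(L(z))\le\mu$, and test against the trace-one matrix $0\oplus(uu^\top\otimes I_r/r)$. By (6), the two tests together give
$$\lambda_1\le\psi(t):=\lambda_0\min\{1-t,\ 2t+(1-t)(1+\mu/c)\}.$$

This bound is attained by the following design $\xi_t$. With probability $1-t$, draw $a\in\mathcal A_1$ with the weights above and $j$ with the weights $w_j^*$. With probability $t$, draw $a\in\mathcal A_0$ uniformly and set $j=0$. Draw the sign and $U$ uniformly, with all choices independent. Then $M(\xi_t)$ is block diagonal, with blocks
$$(1-t)M_0+tM'\qquad\text{and}\qquad\frac1r\big(2ctI+(1-t)(cI+L(z^*))\big)\otimes I_r,$$
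where $M'\succeq0$ and $M'v=0$. Thus $\lambda_1(M(\xi_t))=\psi(t)$.

If $\mu>0$, then $\xi_0$ is E-optimal and its smallest eigenvalue $\lambda_0$ is simple. Any dual maximizer satisfies $\langle M(\xi_0)-\lambda_0I,N\rangle\le0$, so it equals $(vv^\top\oplus0)/\lambda_0$. This proves (a).

If $\mu<0$, then $\psi$ is the minimum of a decreasing and an increasing function that cross at some $t^*\in(0,1)$. Every optimal design therefore gives $B$ weight $t^*$. The optimal design $\xi_{t^*}$ gives positive weight to all points. This proves (b).

An algorithm as in statement 3 removes a point from our model exactly when the instance is feasible, so 3 implies 1. Clearly 2 implies 3. Finally, by duality, $x$ is a support point if and only if the system
$$w\ge0,\qquad\sum_zw_zH(z)\succeq I,\qquad N\in\mathcal N(\mathfrak X),\qquad\sum_zw_z\le\operatorname{tr}N,\qquad\begin{pmatrix}w_x&1\\1&\rho\end{pmatrix}\succeq0$$
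has a solution $(w,N,\rho)$. So 1 implies 2. ∎

By the last assertion of (b), removing all points of slack $1$ remains hard even for a rule that only has to preserve one E-optimal design.

## 4 Examples

**Example 1** (the order in Theorem 1 is exact). Take the four regressors $(1,1)$, $(1,-1)$, $(a,0)$ and $(0,a)$, with $a^2=2-\tau$. Let $S=\mathfrak X$ and $h=(1+\varepsilon)\lambda_C(\mathfrak X)$. Here $\kappa=2$, and $\mathcal N(\mathfrak X)$ consists of the $N\succeq0$ with
$$N_{11}+N_{22}+2|N_{12}|\le1,\qquad N_{11},N_{22}\le1/a^2.$$
For $\|C-I\|\le1/2$ we have $C_{11},C_{22}\ge1/2>|C_{12}|$. If $C_{11}>C_{22}$, then $N_C=\operatorname{diag}(1,1-\tau)/(2-\tau)$, and the point $(0,a)$ has slack $\tau$.

The matrix $N'=\operatorname{diag}(1-\tau,1)/(2-\tau)$ satisfies $\langle C,N'\rangle\ge1/2$ and $\langle C,N_C-N'\rangle\le\tau(C_{11}-C_{22})$. Hence $N'\in\mathcal K$ whenever $C_{11}-C_{22}\le\varepsilon/(2\tau)$, and then $(0,a)$ is retained. The case $C_{11}<C_{22}$ is symmetric. Since $(C_{11}-C_{22})/\sqrt2$ is a coordinate of a uniform point in a three-dimensional ball of radius $\sigma$, the conclusion of Theorem 1 fails with probability at least $\min\{1,\varepsilon/(3\sigma\tau)\}$.

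**Example 2** (quadratic regression). Let $f(x)=(1,x,x^2)^\top$ on $[-2,2]$. The design with weights $3/32$, $13/16$, $3/32$ at $-2,0,2$ has the double smallest eigenvalue $3/4$, with eigenvectors $(0,1,0)^\top$ and $(3,0,-1)^\top$. Exactly one symmetric matrix $N$ with range in this eigenspace satisfies $f^\top Nf=1$ at the three points. It is nonnegative definite of rank two, has trace $4/3$, and gives
$$f^\top(x)Nf(x)=\frac{(3-x^2)^2+2x^2}9=1-\frac{x^2(4-x^2)}9.$$
So the design is E-optimal, and $N_I=N$ is unique.

The projection of $f(x)$ on the eigenspace has squared length $x^2+(3-x^2)^2/10\ge9/10$. By Lemma 1, rule (1) with this exactly optimal design removes no point. Rule (2) with $S=\{-2,0,2\}$ and $h=3/4$ removes all points except these three.

For $C$ near $I$, every dual maximizer is near $N_I$ and has rank at least two. The slack remains strongly convex near $0$, has nonzero derivative near $\pm2$, and is positive elsewhere. Both parts of Theorem 2 thus apply for almost every such $C$. On an $n$-point grid, rule (1) leaves a number of points proportional to $n$, and rule (2) leaves $O(1)$.

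**Example 3** (doubly exponential accuracy). Apply the construction of Theorem 3 to the function $L$ with blocks $\zeta$, $\Gamma_J$, and $2\pm w$ for all variables $w$. Then $0<\mu\le\delta:=2^{-2^J}$. The model has size polynomial in $J$, it has $\kappa\le4m^2$, and all but at most $n^\eta$ of its points have slack $1$.

Take $Y$ from (5), and put
$$E=(1-\alpha)vv^\top\oplus\alpha(Y\otimes I_r/r),\qquad\alpha=\frac1{2-\mu/c}.$$
Then $\operatorname{tr}E=1$. By (6), $\langle H(x),E\rangle$ has the same value $\lambda'=2\alpha\lambda_0\in[\lambda_0,(1+\delta)\lambda_0]$ at every design point. If $h\ge(1+\delta)\lambda_0$, then $E/\lambda'\in\mathcal K$, so rule (2) removes nothing.

Now let $\xi$ be a nonsingular design with E-efficiency $1-\beta$, where $\beta\ge\sqrt\delta$. Let $u$ be a unit eigenvector for $\lambda_1(M(\xi))$, and put $E'=(1-\beta)E+\beta uu^\top$. Then $\langle H(x),E'\rangle\ge(1-\beta)\lambda_0$ for all $x$, and
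$$\langle M(\xi),E'\rangle\le(1-\beta)(1+\delta+\beta)\lambda_0\le\lambda_0\le h$$
for any valid bound $h$. By Lemma 1, rule (1) removes no point until the efficiency of the design exceeds $1-2^{-2^{J-1}}$.
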